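# Logarithmic Pseudo-Regret for Learning Linear Quadratic Regulators with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in Linear Quadratic Control under pseudo-regret, which charges the learner, at each of $T$ steps, the steady-state suboptimality of its current linear policy. When both transition matrices are unknown, the optimal regret grows as $\sqrt T$, and existing pseudo-regret bounds are no better. We show that the optimal pseudo-regret is $\Gamma\log T$ to first order, near every controllable system of dimension at least two. The constant $\Gamma$ is the least cost of amplifying the state by switching among stabilizing policies, and not knowing the horizon multiplies it by exactly $e$. For scalar systems the optimal rate is $\sqrt{T/\log T}$. We also determine, up to constants, the trade-off between pseudo-regret and regret.

## 1 Introduction

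A linear-quadratic regulator (LQR) controls a system
$$x_{t+1}=Ax_t+Bu_t+w_t$$
under a cost that is quadratic in the state $x_t$ and the action $u_t$. If $A$ and $B$ must be learned, the optimal regret is of order $\sqrt T$ (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020). Cassel, Cohen and Koren (2020) proved a lower bound of this order for scalar systems. They also obtained polylogarithmic regret when $B$ is given, and when $A$ is given and the optimal gain has full row rank.

In their discussion, Cassel et al. mention a second criterion, modeled on pseudo-regret in bandits. The learner selects a gain $K_t$ at each step and pays its infinite-horizon average cost. They set this criterion aside as potentially weaker than regret, since a learner might inflate the state to speed up estimation at little charge. They do not ask how much could be gained in this way.

The criterion is the cumulative form of the objective of policy optimization (Fazel et al., 2018), and regret analyses often pass through it. For example, Cassel and Koren (2021) bound it by $\widetilde O(\sqrt T)$. For fully unknown dynamics, we know of no better upper bound and of no lower bound.

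In this paper we determine the optimal pseudo-regret. It is logarithmic in every dimension $d\ge2$, with no knowledge of either matrix, and we identify its leading constant. The reason is that a product of stable matrices can be unstable. By cycling through stabilizing gains for $O(\log T)$ steps, the learner grows the state to size $\sqrt T$. A bounded number of further steps then reveals the system to accuracy $T^{-1/2}$. We prove that nothing does better. In dimension one, products of stable matrices are stable, and the saving over $\sqrt T$ is only a factor $\sqrt{\log T}$.

### 1.1 Setup: Pseudo-regret in LQR

States lie in $\mathbb R^d$, actions lie in $\mathbb R^k$, and $x_1=0$. The noise vectors $w_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$. The cost at time $t$ is $\ell_t=x_t^\top Qx_t+u_t^\top Ru_t$. The learner knows $Q,R\succ0$ and $\sigma$, but not the system $\theta=[A\ B]$. At time $t$ it picks a gain $K_t$, as a possibly randomized function of the history up to and including $x_t$, and plays $u_t=K_tx_t$. It may use the horizon $T$, unless it is called *anytime*.

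Write $\rho$ for the spectral radius. Let $J_\theta(K)$ be the long-run average cost of the fixed gain $K$, which is infinite if $\rho(A+BK)\ge1$. For stabilizable $\theta$, let $K_\theta$ be the optimal gain, $J_\theta^\star$ its cost, and $\Delta_\theta(K)=J_\theta(K)-J^\star_\theta$ the *gap* of $K$. The regret and the *pseudo-regret* are
$$R_T=\sum_{t=1}^T(\ell_t-J_\theta^\star),\qquad \bar R_T=\sum_{t=1}^T\Delta_\theta(K_t).$$
Under $\mathbb P_\theta$ and $\mathbb E_\theta$, both refer to the true system $\theta$.

A *ball* is a closed Frobenius ball of positive radius that consists of stabilizable systems. Its minimax pseudo-regret is
$$\mathfrak M_T(\mathcal B)=\inf_{\text{learners}}\ \sup_{\theta\in\mathcal B}\ \mathbb E_\theta\bar R_T.$$
As in Lai and Robbins (1985), instance-wise lower bounds must exclude learners tailored to one instance. A learner, specified for every horizon, is *uniformly good near $\theta$* if, for some ball $\mathcal B$ centered at $\theta$ and every $\alpha>0$,
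$$\sup_{\theta'\in\mathcal B}\mathbb P_{\theta'}(\bar R_T\ge T^\alpha)\to0.$$

A *schedule* is a finite sequence of gains $W=(K_1,\dots,K_p)$. Put $\Pi_\theta(W)=(A+BK_p)\cdots(A+BK_1)$ and $\Delta_\theta(W)=\sum_i\Delta_\theta(K_i)$. Define
$$\Gamma(\theta,W)=\frac{\Delta_\theta(W)}{2\log\rho(\Pi_\theta(W))},\qquad \Gamma(\theta)=\inf_W\Gamma(\theta,W),$$
where $\Gamma(\theta,W)=\infty$ if $\rho(\Pi_\theta(W))\le1$. We call $\Gamma(\theta)$ the *price of amplification*. It is the least pseudo-regret, per unit of growth of $\log\|x\|^2$, that a periodic schedule can achieve.

The constants $c,C>0$ may change from line to line. They may depend on $Q,R,\sigma$, on the systems and schedules under discussion, and on $\varepsilon$. They never depend on $T$, $\delta$ or the learner.

### 1.2 Main results

Our first result needs only a stabilizing gain and a compact class of controllable systems.

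**Theorem 1.** *Let $d\ge2$, and let $\mathcal C$ be a compact set of controllable systems, all stabilized by a given gain $K_0$. Then $\Gamma$ is finite on $\mathcal C$. For every $\varepsilon>0$ there is a constant $C$ with the following property. For all $T$ and $\delta\in(0,1)$, some learner satisfies, on each $\theta\in\mathcal C$ and with probability at least $1-\delta$,*
$$\bar R_T\le(\Gamma(\theta)+\varepsilon)\log T+C\log(2/\delta).$$

Next, we show that the constant is optimal at each instance.

**Theorem 2.** *Let $\theta$ be stabilizable with $A\ne0$, and consider a learner that is uniformly good near $\theta$. Then $\mathbb P_\theta(\bar R_T\ge g\log T)\to1$ for every $g<\Gamma(\theta)$. If the learner is anytime, then also*
$$\limsup_{T\to\infty}\frac{\mathbb E_\theta\bar R_T}{\log T}\ge e\,\Gamma(\theta).$$
*If $K_\theta$ does not have full row rank, both claims hold even when the learner is given $A$.*

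The last clause is the degenerate case of Cassel et al. In that case, knowing $A$ does not even improve the constant. In expectation, we obtain the following.

**Corollary 3.** *Let $d\ge2$, let $\theta_0$ be controllable, and let $\mathcal B_r$ be the ball of radius $r$ around it. Then*
$$\lim_{r\to0}\liminf_{T\to\infty}\frac{\mathfrak M_T(\mathcal B_r)}{\log T}=\lim_{r\to0}\limsup_{T\to\infty}\frac{\mathfrak M_T(\mathcal B_r)}{\log T}=\Gamma(\theta_0),$$
$$\lim_{r\to0}\ \inf_{\text{anytime learners}}\ \limsup_{T\to\infty}\ \sup_{\theta\in\mathcal B_r}\frac{\mathbb E_\theta\bar R_T}{\log T}=e\,\Gamma(\theta_0).$$

For example, if $Q=R=I$ and $\theta_0=[0\ I]$, then $\Gamma(\theta_0)=2e\sigma^2$ for every $d=k\ge2$ (Appendix C). This does not depend on the number of unknown parameters.

When switching cannot destabilize the system, a different rate appears.

**Theorem 4.** *The following hold for every sufficiently small ball $\mathcal B$ centered at $\theta_0=[A_0\ B_0]$.*

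*(i) If $d=1$ and $\theta_0\neq0$ is stabilizable, then $\mathfrak M_T(\mathcal B)=\Theta(\sqrt{T/\log T})$.*

*(ii) Let $\theta_0$ be controllable. Restrict the learner to a compact set $\mathcal K$ of gains that stabilize $\theta_0$, with $K_{\theta_0}$ in its interior. Let $\hat\rho$ be the joint spectral radius of $\{A_0+B_0K:K\in\mathcal K\}$. The minimax pseudo-regret on $\mathcal B$ is $\Theta(\log T)$ if $\hat\rho>1$, and $\Theta(\sqrt{T/\log T})$ if $\hat\rho<1$.*

Part (i) covers a neighborhood of $(1/\sqrt5,0)$, which contains the hard instances of Cassel et al. for large $T$. Their $\Omega(\sqrt T)$ bound therefore fails for pseudo-regret, but only by the factor $\sqrt{\log T}$.

Finally, we show what small pseudo-regret costs in actual regret.

**Theorem 5.** *Let $d\ge2$, and let $\mathcal B$ be a sufficiently small ball centered at a controllable system. There is a constant $C$ such that, uniformly over large $T$ and $\beta\ge C\sqrt T$,*
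$$\inf\Big\{\sup_{\theta\in\mathcal B}\mathbb E_\theta\bar R_T\ :\ \text{learners with }\sup_{\theta\in\mathcal B}\mathbb E_\theta R_T\le\beta\Big\}=\Theta\Big(\frac T\beta+\log T\Big).$$

### 1.3 Discussion

Expected regret and expected pseudo-regret coincide in bandits, but in LQR they conflict. By Theorem 5, a learner with regret $O(\sqrt T)$ has pseudo-regret $\Omega(\sqrt T)$. A learner with pseudo-regret $O(\log T)$ has regret $\Omega(T/\log T)$. So a guarantee on the gaps of the gains played, even an optimal one, is no evidence of good control. Theorem 4(ii) identifies the restrictions on the gains that prevent the logarithmic rate, apart from the boundary case $\hat\rho=1$.

Our bounds in expectation are local for a reason. Trajectory laws under different systems are mutually absolutely continuous. A learner with finite expected pseudo-regret on a class must therefore play, almost surely, only gains that stabilize each member of the class. Theorem 1 avoids this constraint by allowing a failure probability.

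Given its two fixed schedules, our algorithm solves one least-squares problem and one Riccati equation. We do not claim that a near-optimal schedule can be found in polynomial time, or that our lower-order constants are polynomial in $d$. Uncontrollable systems with $d\geq2$, the case $\hat\rho=1$, and the exact constant when $B$ is known remain open.

### 1.4 Related work

For regret, Cohen et al. (2019) and Mania et al. (2019) gave efficient $\widetilde O(\sqrt T)$ algorithms. Jedra and Proutiere (2022) sharpened the two upper bounds of Cassel et al. to $O(\log T)$. Ziemann and Sandberg (2021), Liu (2026) and Vignola et al. (2026) trace the boundary between logarithmic and square-root regret to whether data from the optimal controller identify that controller. With $R\succ0$, $A\neq0$ and no side information, this condition fails. Our logarithmic bounds hold in that regime.

Our lower bounds perturb the system in the direction used by Simchowitz and Foster (2020), whose role goes back to Polderman (1986). Dean et al. (2018) and Wagenmaker et al. (2021, Proposition 4.3) show that low regret limits what can be learned. The $T/\beta$ lower bound in Theorem 5 is a variant of that observation.

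Instability caused by switching is classical (Liberzon, 2003), and the sequential strong stability of Cohen et al. (2018) is designed to exclude it. Fast estimation of explosive autoregressions is also classical (Anderson, 1959; Sarkar and Rakhlin, 2019), and Chen and Hazan (2021) identify systems using exponentially large inputs. Lemma 8 is a feedback analogue of the rank condition of Willems et al. (2005). The factor $e$ arises through a reduction to randomized online bidding (Chrobak et al., 2008).

## 2 Preliminaries

### 2.1 Linear quadratic control

We use the following standard facts (Bertsekas, 1995; Fazel et al., 2018). For stabilizable $\theta$, let $P\succ0$ solve the Riccati equation, and put $H=R+B^\top PB$ and $M=A+BK_\theta$. Then $J_\theta^\star=\sigma^2\operatorname{tr}P$ and
$$P=Q+K_\theta^\top RK_\theta+M^\top PM,\qquad RK_\theta+B^\top PM=0.\tag1$$
If $K$ is stabilizing, with stationary state covariance $\Sigma_K\succeq\sigma^2I$, then
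$$\Delta_\theta(K)=\operatorname{tr}\big(H(K-K_\theta)\Sigma_K(K-K_\theta)^\top\big)\ge\mu_0\|K-K_\theta\|_F^2,\qquad\mu_0=\sigma^2\lambda_{\min}(R).\tag2$$
Write $\|v\|_H^2=v^\top Hv$. Every learner with finite expected costs satisfies
$$\mathbb E_\theta R_n=\sum_{t=1}^n\mathbb E_\theta\|(K_t-K_\theta)x_t\|_H^2-\mathbb E_\theta\|x_{n+1}\|_P^2.\tag3$$

The matrices $P$ and $K_\theta$ are smooth in $\theta$. The map $(\theta,K)\mapsto\Delta_\theta(K)$ is continuous into $[0,\infty]$, because $Q\succ0$ makes the cost diverge at the stability boundary.

By (1), $M$ is a strict contraction in $\|\cdot\|_P$. Hence, given $\theta_0$, we can fix an arbitrarily small open neighborhood $\mathcal U$ of $K_{\theta_0}$ with the following properties on every sufficiently small ball $\mathcal B$ centered at $\theta_0$. The matrices $A+BK$, for $\theta\in\mathcal B$ and $K\in\mathcal U$, contract a common norm uniformly. Also, for $\theta,\theta'\in\mathcal B$,
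$$K_{\theta'}\in\mathcal U,\qquad\Delta_\theta(K_{\theta'})\le C\|\theta-\theta'\|_F^2.\tag4$$

### 2.2 Joint spectral radius and amplification

The joint spectral radius of a bounded set of matrices is $\hat\rho=\lim_n\sup\|M_n\cdots M_1\|^{1/n}$, where the supremum is over $M_i$ in the set. Berger and Wang (1992) proved that $\hat\rho=\sup_n\sup\rho(M_n\cdots M_1)^{1/n}$. Rota and Strang (1960) proved that for every $r>\hat\rho$, some vector norm gives every matrix in the set operator norm at most $r$.

We deduce the following in Appendix C. Part (i) says that adaptive switching amplifies no more cheaply than periodic switching.

**Lemma 6.** *Let $\theta$ be stabilizable.*

*(i) For every $g\in(0,\Gamma(\theta))$ there are a norm $|\cdot|$ and $\gamma>0$ such that, for all $K$ and $x\neq0$,*
$$|(A+BK)x|\le e^{\Delta_\theta(K)/(2g)-\gamma}|x|.$$

*(ii) $\Gamma$ is continuous at $\theta$, with values in $(0,\infty]$.*

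*(iii) If $d\ge2$ and $\theta$ is controllable, there is a schedule $W$ of two stabilizing gains such that $\Pi_\theta(W)$ has a simple, strictly dominant eigenvalue of modulus greater than $1$. In particular, $\Gamma(\theta)<\infty$.*

### 2.3 Least-squares estimation

Only the warm-up needs the following two bounds. They are due to Abbasi-Yadkori and Szepesvári (2011) and Cohen et al. (2019, Theorem 20), and both are restated by Cassel et al. (2020).

**Lemma 7.** *Suppose $x_{t+1}=Fx_t+w_t$ for $n$ consecutive steps. Let $\Lambda=I+\sum_tx_tx_t^\top$ and $\hat F=(\sum_tx_{t+1}x_t^\top)\Lambda^{-1}$. With probability at least $1-\delta$,*
$$\operatorname{tr}\big((\hat F-F)\Lambda(\hat F-F)^\top\big)\le4\sigma^2d\log(d\det\Lambda/\delta)+2\|F\|_F^2.$$
*If $n-1\ge200d\log(12/\delta)$, then $\Lambda\succeq(n-1)\sigma^2I/40$ with probability at least $1-\delta$.*

## 3 Proofs and Algorithms

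We prove the theorems here and defer the proofs of several lemmas to the appendices.

### 3.1 Upper Bound for $d\ge2$

A large state points in one direction, whereas identification needs all $d+k$ directions of the regressor $z_t=(x_t;u_t)$. The next lemma shows that one fixed schedule spreads any state over all of them.

**Lemma 8.** *Suppose that $\theta_0$ is controllable, or that $d=1$ and $\theta_0\ne0$. Every nonempty open set of gains contains a schedule $V$ with the following property, for some $c,C>0$ and all $\theta$ near $\theta_0$. Play $V$ from any state $x$, and let the columns of $Z$ and $\Omega$ be the resulting regressors and noise vectors. Then*
$$\min_{\|y\|=1}\|Z^\top y\|\ge c\|x\|-C\|\Omega\|_F.$$

We take $V$ inside the set $\mathcal U$ of Section 2.1 and call it the *probe*.

> **Algorithm 1**
>
> **Input:** a ball $\mathcal B$, a schedule $W$, a probe $V$, and a threshold $L\ge\sigma$.
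>
> 1. *Amplify.* Repeat $W$ until, at the end of a repetition, $\|x\|\ge L$.
> 2. *Probe.* Play $V$ once. Let the columns of $Z$ and $X$ be the vectors $z_t$ and $x_{t+1}$ from these steps.
> 3. *Estimate.* Let $\hat\theta$ be the Frobenius projection of $XZ^+$ onto $\mathcal B$, where $Z^+$ is the pseudo-inverse.
> 4. *Commit.* Play $K_{\hat\theta}$ from now on.

**Lemma 9.** *Let $\theta_0$ be controllable with $\Gamma(\theta_0,W)<\infty$, and let $\mathcal B$ be a sufficiently small ball centered at $\theta_0$. For every $\theta\in\mathcal B$, every initial state and every $n$, Algorithm 1 satisfies*
$$\mathbb E_\theta\bar R_n\le\Gamma(\theta,W)\log\frac{L^2}{\sigma^2}+C\Big(1+\frac n{L^2}\Big).$$
*With probability at least $1-\delta$, the same bound holds for $\bar R_n$ with $C$ replaced by $C\log(2/\delta)$.*

*Proof.* Write $\Pi=\Pi_\theta(W)$ and $\rho=\rho(\Pi)$. On a small ball, $\rho$ is bounded below by a constant greater than $1$, and $\Delta_\theta(W)$ and $\Delta_\theta(V)$ are bounded.

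Let $y_m$ be the state after $m$ repetitions of $W$, ignoring the stopping rule. It is Gaussian. The last noise vector of the first repetition enters $y_m$ multiplied by $\Pi^{m-1}$. So some one-dimensional marginal of $y_m$ has standard deviation at least $\sigma\|\Pi^{m-1}\|\ge\sigma\rho^{m-1}$. The number $N$ of repetitions therefore satisfies
$$\mathbb P(N>m)\le\mathbb P(\|y_m\|<L)\le(L/\sigma)\rho^{1-m},\qquad m\ge1.\tag5$$
Thus $N$ exceeds $\log(L/\sigma)/\log\rho$ by at most $C$ in expectation, and by at most $C\log(2/\delta)$ with probability $1-\delta/2$. The pseudo-regret of the first stage is $N\Delta_\theta(W)$, which gives the leading term. The probe costs at most $C$.

Next, $X=\theta Z+\Omega$. Take $c,C$ from Lemma 8. If $C\|\Omega\|_F\le cL/2$, then $Z$ has full row rank, and
$$\|XZ^+-\theta\|_F=\|\Omega Z^+\|_F\le2\|\Omega\|_F/(cL).$$
Projection does not increase this error. Otherwise $\|\Omega\|_F/L$ is bounded below by a constant, while the error is at most the diameter of $\mathcal B$. In both cases,
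$$\|\hat\theta-\theta\|_F\le C\|\Omega\|_F/L.\tag6$$
By (4), the last stage costs at most $Cn\|\Omega\|_F^2/L^2$. The probe starts at a stopping time, so $\|\Omega\|_F^2/\sigma^2$ is chi-squared with a fixed number of degrees of freedom. Both claims follow. ∎

To choose the ball and the schedules, we use a short warm-up.

**Lemma 10.** *In the setting of Theorem 1, fix $\eta>0$. A warm-up of length and pseudo-regret at most $C\log(2/\delta)$ returns $\tilde\theta$ with $\|\tilde\theta-\theta\|_F\le\eta$, with probability at least $1-\delta/2$.*

*Proof of Theorem 1.* Finiteness of $\Gamma$ is Lemma 6(iii). For each $\theta_0\in\mathcal C$, choose $W$ with $\Gamma(\theta_0,W)<\Gamma(\theta_0)+\varepsilon/2$. Both $\Gamma$ and $\Gamma(\cdot,W)$ are continuous at $\theta_0$. Hence there is a ball centered at $\theta_0$ on which Lemma 9 applies and $\Gamma(\theta,W)\le\Gamma(\theta)+\varepsilon$.

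By compactness, finitely many of these balls cover $\mathcal C$ even after their radii $r_i$ are divided by $3$. Call their centers $\theta_i$, and run the warm-up with $\eta=\min_ir_i/3$. On success, there is an $i$ with $\|\tilde\theta-\theta_i\|_F\le2r_i/3$, and for any such $i$ the $i$-th ball contains $\theta$. Run Algorithm 1 with that ball, its schedules, and $L^2=\sigma^2T$. Lemma 9, with $\delta/2$ in place of $\delta$, gives the bound. ∎

### 3.2 Logarithmic Lower Bound

Fix $\theta$ with $A\ne0$ in the interior of a ball $\mathcal B$. By (1), $A=(I+BR^{-1}B^\top P)M$, so $M\ne0$. Choose $D\in\mathbb R^{d\times k}$ with $D^\top PM\ne0$, and define
$$\theta_h=[A-hDK_\theta\quad B+hD],\qquad I_n=\sum_{t=1}^n\|D(K_t-K_\theta)x_t\|^2.$$
If $v^\top K_\theta=0$ for some $v\ne0$, we can take $D=yv^\top$ with $y^\top PM\neq0$. Then $\theta_h$ has the same $A$ as $\theta$. The proof of Theorem 2 uses only the systems $\theta$ and $\theta_h$, so this choice gives its last clause.

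**Lemma 11.** *There are $\mu_1,h_0>0$ such that, for all $0<h\le h_0$, all $\iota>0$, all $n$ and every learner,*
$$\mathbb P_\theta(\bar R_n\le\mu_1h^2n,\ I_n\le\iota)\le\mathbb P_{\theta_h}(\bar R_n\ge\mu_1h^2n)+\frac{h\sqrt\iota}{2\sigma}.\tag7$$
*Consequently, for all $\iota$ above a constant,*
$$\mathbb P_\theta(I_n\le\iota)\ge\tfrac34\quad\Longrightarrow\quad\sup_{\theta'\in\mathcal B}\mathbb E_{\theta'}\bar R_n\ge cn/\iota.\tag8$$

*Proof of Theorem 2.* **A uniformly good learner must amplify the state.** Fix $\kappa\in(0,1)$ and put $\alpha=(1-\kappa)/3$. Suppose $\bar R_T\le T^\alpha$ and $\max_{t\le T}\|x_t\|^2\le T^\kappa$. Then (2) gives $I_T\le\iota:=CT^{\alpha+\kappa}$.

Apply (7) with $\mu_1h^2T=T^\alpha$. Since $h^2\iota=O(T^{-\alpha})$ and the learner is uniformly good, the right-hand side tends to zero. Also $\mathbb P_\theta(\bar R_T>T^\alpha)\to0$. Therefore
$$\mathbb P_\theta\Big(\max_{t\le T}\|x_t\|^2>T^\kappa\Big)\to1\qquad\text{for every }\kappa<1.\tag9$$

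**Amplification must be paid for.** Fix $0<g<g'<\Gamma(\theta)$, and take $|\cdot|$ and $\gamma$ from Lemma 6(i) for $g'$. Write $\Delta_t=\Delta_\theta(K_t)$, and define
$$S_0=0,\qquad S_t=\max\{0,\ S_{t-1}+\Delta_t-g'\gamma\}.$$
Equivalently, $S_t=\max_{0\le s\le t}\sum_{i=s+1}^t(\Delta_i-g'\gamma)$. Unrolling the dynamics gives
$$|x_{t+1}|\le\sum_{s=1}^t\exp\Big(\sum_{i=s+1}^t\Big(\frac{\Delta_i}{2g'}-\gamma\Big)\Big)|w_s|\le e^{S_t/(2g')}\sum_{s=1}^te^{-\gamma(t-s)/2}|w_s|.$$
Let $\omega_T=\max_{t\le T}\|w_t\|$. Then $\|x_{t+1}\|^2\le Ce^{S_t/g'}\omega_T^2$ for $t\le T$, and $\omega_T^2\le C\log T$ with probability tending to one. By (9),
$$\mathbb P_\theta\Big(\max_{t\le T}S_t\ge g''\log T\Big)\to1\qquad\text{for every }g''<g'.\tag{10}$$
Since $S_t\le\bar R_T$, this proves the first claim.

**Anytime learners.** Call a maximal run of times with $S_t>0$ an *excursion*. If an excursion starts at $s$ and contains $t$, then $S_t=\sum_{i=s}^t(\Delta_i-g'\gamma)$. So its total gap is at least $S_t$. Moreover, an excursion containing both $\lfloor T/2\rfloor$ and $T$ forces $\bar R_T\ge g'\gamma T/2$, which has vanishing probability.

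Let $t_j$ be the last time of the $j$-th finite excursion, and let $g\,b_j$ be its total gap. Say that $v$ is *covered* if $\log t_j\le v\le b_j$ for some $j$. Put $T=\lfloor e^v\rfloor$, and apply (10) at horizon $\lfloor T/2\rfloor$ with $g''\in(g,g')$. This shows that $\mathbb P_\theta(v\text{ is covered})\to1$ as $v\to\infty$.

Let $F(v)=\bar R_{\lfloor e^v\rfloor}/g$, and suppose that $\mathbb E_\theta F(v)\le\lambda v$ for all large $v$. Given $\varepsilon>0$, choose $v_0>0$ so that every $v\ge v_0$ satisfies this bound and is covered with probability at least $1-\varepsilon$.

Put $s_j=\max\{v_0,\log t_j\}$. Excursions are disjoint, so $F(v)\ge\sum_jb_j\mathbf 1\{s_j\le v\}$ for $v\ge v_0$. Using $y\ge e\log_+y$, we get for $v_1>v_0$
$$\int_{v_0}^{v_1}\frac{F(v)}{v^2}\,dv+\frac{F(v_1)}{v_1}\ \ge\sum_{s_j\le v_1}\frac{b_j}{s_j}\ \ge\ e\sum_{s_j\le v_1}\log_+\frac{b_j}{s_j}\ \ge\ e\int_{v_0}^{v_1}\mathbf 1\{v\text{ is covered}\}\frac{dv}v.$$
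Taking expectations yields
$$\lambda\big(1+\log(v_1/v_0)\big)\ge e(1-\varepsilon)\log(v_1/v_0).$$
Let $v_1\to\infty$ and then $\varepsilon\to0$ to obtain $\lambda\ge e$. Thus $\limsup_T\mathbb E_\theta\bar R_T/\log T\ge eg$, and $g<\Gamma(\theta)$ was arbitrary. ∎

*Proof of Corollary 3.* Given $\varepsilon>0$, choose $W$ and $r$ so that Lemma 9 applies and $\Gamma(\theta,W)\le\bar g:=\Gamma(\theta_0)+\varepsilon$ on $\mathcal B_r$. Taking $L^2=\sigma^2T$ gives $\mathfrak M_T(\mathcal B_r)\le\bar g\log T+C$.

For an anytime learner, draw $\xi$ uniformly from $[0,1]$ and put $b_j=e^{j+\xi}$ for $j\ge0$. Epoch $0$ consists of the times $t\le e^{b_0}$. Epoch $j\ge1$ consists of the times in $(e^{b_{j-1}},e^{b_j}]$. In epoch $j$, restart Algorithm 1 with $L^2=\sigma^2e^{b_j}$. Given $\xi$, its expected cost is at most $\bar gb_j+C$.

For large $T$, time $T$ lies in the first epoch $j_T$ with $b_{j_T}\ge\log T$. The variable $\log(b_{j_T}/\log T)$ is uniform on $[0,1]$. Therefore
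$$\mathbb E\sum_{j\le j_T}b_j\le\frac e{e-1}\,\mathbb E\,b_{j_T}=e\log T,$$
and $\mathbb E_\theta\bar R_T\le e\bar g\log T+O(\log\log T)$ uniformly on $\mathcal B_r$.

For the lower bounds, it suffices to consider learners whose worst-case expected pseudo-regret on $\mathcal B_r$ is $O(\log T)$. By Markov's inequality, they are uniformly good near every interior point. Apply Theorem 2 at interior points with $A\neq0$ that tend to $\theta_0$, and use Lemma 6(ii). ∎

### 3.3 Scalar Systems and Restricted Gains

A learner that cannot amplify the state can still wait for the noise to make it large. States of squared norm about $\log T$ occur often enough to be useful, and a probe at such a state collects $\log T$ times the usual information.

For scalar systems, there is a second option: gains near the stability boundary let the state drift far from the origin. The next lemma shows that this gives no further advantage.

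**Lemma 12.** *Let $d=1$, $A\ne0$ and $B\ne0$, and take $D=B$. If $\mathbb E_\theta\bar R_T\le r$ and $T\geq2$, then $\mathbb P_\theta(I_T\le Cr\log T)\ge3/4$.*

*Proof of Theorem 4.* **The case $\hat\rho>1$.** Here necessarily $d\ge2$. The Berger–Wang theorem gives a schedule $W$ in $\mathcal K$ with $\rho(\Pi_{\theta_0}(W))>1$. Lemma 9, with $\mathcal U\subset\mathcal K$, gives the upper bound. Theorem 2 gives the lower bound, as in Corollary 3.

**Lower bound in the remaining cases.** Let $r=\max\{1,\sup_{\theta\in\mathcal B}\mathbb E_\theta\bar R_T\}$, which we may assume finite. Fix an interior $\theta$ with $A\ne0$ and $B\ne0$. We claim that $I_T\le Cr\log T$ with probability at least $3/4$.

For $d=1$ this is Lemma 12. If $\hat\rho<1$, the closed loops of all gains in $\mathcal K$ contract a common norm, and this persists on a small ball. Then $\|x_t\|\le C\omega_T$, so $I_T\le C\omega_T^2\bar R_T$ by (2). The claim follows from Markov's inequality and the Gaussian tail.

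Now (8) gives $r\ge cT/(r\log T)$, that is, $r\ge c\sqrt{T/\log T}$.

**Upper bound in the remaining cases.** We use only gains in $\mathcal U$, with $\mathcal U\subset\mathcal K$ in case (ii). Put $n=\lceil\sqrt{T/\log T}\rceil$.

A *stage* with parameters $(K,L)$ does the following $n$ times: play $K$ until $\|x_t\|\ge L$, and then play the probe $V$. The stage returns the least-squares estimate from all its probe steps, projected onto $\mathcal B$. The learner proceeds as follows.

1. Run a stage with $(K_{\theta_0},L_1)$, where $L_1$ is a large constant, and obtain $\hat\theta_1$.
2. Run a stage with $(K_{\hat\theta_1},L_2)$, where $L_2^2=\frac12\sigma^2\log T$, and obtain $\hat\theta_2$.
3. Play $K_{\hat\theta_2}$ from then on.

We analyze the process without truncating it at $T$, which can only increase the cost.

Given the past, $\|x_{t+1}\|\ge L$ has probability at least $q(L)=\mathbb P(|\mathcal N(0,\sigma^2)|\ge L)$. So a stage waits at most $n/q(L)$ steps in conditional expectation. Since $q(L_2)\ge cT^{-1/3}$, the total duration $\tau$ of the two stages satisfies $\mathbb E\tau\le CT$.

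Wald's identity gives, for every $s>0$,
$$\mathbb E\omega_\tau^2\le s+\mathbb E\tau\cdot\mathbb E(\|w_1\|^2-s)_+.$$
Taking $s=C\log T$ yields $\mathbb E\omega_\tau^2\le C\log T$. All closed loops contract a common norm, so $\|z_t\|\le C\omega_\tau$ during the stages. Summing over the probe steps of one stage, the martingale property gives
$$\mathbb E\Big\|\sum w_tz_t^\top\Big\|_F^2=\sigma^2d\,\mathbb E\sum\|z_t\|^2\le Cn\log T.$$

The noise matrices of different probes are i.i.d. If $L$ exceeds a suitable constant, each satisfies $C\|\Omega\|_F\le cL/2$ with probability at least $3/4$, for the constants of Lemma 8. By Hoeffding's inequality, at least half of them do so, except with probability $e^{-n/8}$. On that event, $\sum z_tz_t^\top\succeq cnL^2I$.

The least-squares error is $(\sum w_tz_t^\top)(\sum z_tz_t^\top)^{-1}$, and the projected error is always bounded. Therefore
$$\mathbb E\|\hat\theta_i-\theta\|_F^2\le\frac{C\log T}{nL_i^4}+Ce^{-n/8},\qquad i=1,2.$$

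The first stage and all the probes cost $O(n)$ in expectation. By (4), waiting in the second stage costs at most $CnT^{1/3}\,\mathbb E\|\hat\theta_1-\theta\|_F^2=O(T^{1/3}\log T)$. The final gain costs $O(T/(n\log T))$. The total is $O(\sqrt{T/\log T})$. ∎

### 3.4 Trade-off with Regret

*Proof of Theorem 5.* **Lower bound.** The $\log T$ term follows from Theorem 2, as in Corollary 3. For the other term, fix an interior $\theta$ with $A\ne0$, and suppose $\mathbb E_\theta R_T\le\beta$. Some deterministic time $\tau\in(T/2,T]$ has $\mathbb E_\theta\ell_\tau\le2(J_\theta^\star+\beta/T)\le C\beta$. Hence $\mathbb E_\theta\|x_\tau\|_P^2\le C\beta$.

We next show that the steps from $\tau$ on contribute at least $-C$ to the expected regret. Let $\mathcal R$ be the Riccati map, and put $P_0=0$ and $P_{j+1}=\mathcal R(P_j)$. By dynamic programming, any $m$ steps cost at least $\sigma^2\sum_{j<m}\operatorname{tr}P_j$ in expectation.

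Choose $\eta\in(0,1)$ with $Q\succeq\eta P$. The map $\mathcal R$ is monotone and concave, so $\mathcal R(sP)\succeq sP+(1-s)Q$ for $s\in[0,1]$. By induction, $P_j\succeq(1-(1-\eta)^j)P$. Thus any $m$ steps cost at least $mJ_\theta^\star-C$, as required.

It follows that $\mathbb E_\theta R_{\tau-1}\le\beta+C$. By (3), $\mathbb E_\theta I_{\lfloor T/2\rfloor}\le C\beta$. Markov's inequality and (8) now give $\sup_{\mathcal B}\mathbb E\bar R_T\ge cT/\beta$.

**Upper bound.** Run Algorithm 1 with the schedule of Lemma 6(iii) and $L^2=\sigma^2s$, where $\sqrt T\le s\le T$. The dominant eigenvalue is simple, so $\|\Pi^m\|\le C\rho^m$ uniformly on a small ball. Hence $\mathbb E\|y_m\|^2\le C\rho^{2m}$. By (5),
$$\sum_{m\ge1}\mathbb E\big[\|y_m\|^2\mathbf 1\{N>m\}\big]\le\sum_{m\ge1}\min\{C\rho^{2m},\ L^3\rho^{1-m}/\sigma\}\le Cs,$$
where we split the sum at $\rho^m=L/\sigma$.

A repetition started at $y_m$ produces states whose squared norms have conditional expected sum at most $C(1+\|y_m\|^2)$. The same holds for the probe. Since $\mathbb EN\le Cs$, the expected sum of $\|x_t\|^2$ is at most $Cs$, up to and including the first state $x'$ of the commit stage.

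The committed closed loop is a uniform contraction. The commit stage therefore adds at most $C\,\mathbb E[\|K_{\hat\theta}-K_\theta\|^2(\|x'\|^2+T)]$ to the sum in (3). By (6) and the boundedness of the gains, this is at most $C(s+T/s)$.

Thus $\mathbb E_\theta R_T\le C's$ for a constant $C'$, while Lemma 9 gives $\mathbb E_\theta\bar R_T\le C(\log T+T/s)$. For $\beta\ge C'\sqrt T$, take $s=\min\{T,\beta/C'\}$. ∎

## A Upper Bound Proofs

### A.1 Proof of Lemma 8

Write $\theta_0=[A\ B]$. For a schedule $(K_1,\dots,K_p)$, put
$$\Pi_0=I,\qquad\Pi_t=(A+BK_t)\Pi_{t-1},\qquad\Phi_t=\begin{bmatrix}I\\K_t\end{bmatrix}\Pi_{t-1}.$$
We construct a schedule for which the matrices $\Phi_t$ span $\mathbb R^{(d+k)\times d}$. Two facts are needed.

First, $\det(A+BK)$ is a nonzero polynomial in $K$. This follows from pole placement in the controllable case, and is immediate if $d=1$ and $\theta_0\ne0$.

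Second, the products of at most $d$ closed-loop matrices, including the empty product, span $\mathbb R^{d\times d}$. This is trivial for $d=1$. In the controllable case, their span contains $A^jBG=A^j(A+BG)-A^{j+1}$ for all $G$ and all $j<d$, and these matrices span $\mathbb R^{d\times d}$.

Start from the empty schedule. Suppose that the current schedule has $\Pi_p$ invertible, and that some $Y=(Y_1;Y_2)\ne0$ is orthogonal to $\Phi_1,\dots,\Phi_p$. Append at most $d$ gains, whose closed-loop product is $\Pi'$, followed by one more gain $K$. The inner product of $Y$ with the last new matrix $\Phi$ is
$$f=\operatorname{tr}\big(\Pi_p(Y_1^\top+Y_2^\top K)\Pi'\big).$$
If $f$ vanished for all such extensions, the second fact would give $Y_1^\top+Y_2^\top K=0$ for all $K$, and hence $Y=0$. So for some length of the extension, $f$ is a nonzero polynomial in the appended gains.

By the first fact, we can choose these gains in the given open set so that $f\ne0$ and all their closed loops are invertible. This enlarges the span and keeps the product invertible. After at most $d(d+k)$ rounds, the span is the whole space.

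Spanning is an open condition. So for all $\theta$ near $\theta_0$ and all $x,y$,
$$\sum_t(y^\top\Phi_tx)^2=\sum_t\langle yx^\top,\Phi_t\rangle^2\ge c^2\|x\|^2\|y\|^2.$$
Finally, $Z$ equals $[\Phi_1x,\dots,\Phi_px]$ plus a uniformly bounded linear function of $\Omega$. ∎

### A.2 Proof of Lemma 10

By compactness, there is $\zeta>0$ such that the gains $K^{(0)}=K_0$ and $K^{(j)}=K_0+\zeta e_je_1^\top$, for $1\le j\le k$, stabilize all of $\mathcal C$. Their gaps are uniformly bounded, and their closed loops $F_j=A+BK^{(j)}$ have uniformly exponentially decaying powers.

Play each gain for $n$ steps. Then $\mathbb E\|x_t\|^2\le C$ throughout. By Markov's inequality, the matrix $\Lambda$ of each block has trace at most $Cn/\delta'$ with probability $1-\delta'$. Together with Lemma 7, for $n\ge C\log(2/\delta')$, this gives
$$\|\hat F_j-F_j\|_F^2\le C\log(n/\delta')/n$$
with probability at least $1-3\delta'$.

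We recover the system through $Be_j=(F_j-F_0)e_1/\zeta$ and $A=F_0-BK_0$. It suffices to take $\delta'=\delta/(6k+6)$ and $n=\lceil C\log(2/\delta)\rceil$, with $C$ large in terms of $\eta$. ∎

## B Lower Bound Proofs

### B.1 Proof of Lemma 11

Differentiate (1) along $\theta_h$ at $h=0$. The derivative of $A+BK$ at the fixed gain $K=K_\theta$ is zero. In the first equation, the terms containing $\dot K$ cancel by the second equation. So $\dot P=M^\top\dot PM$, which forces $\dot P=0$. The second equation then gives $H\dot K=-D^\top PM\ne0$.

Hence $\|K_{\theta_h}-K_\theta\|_F\ge ch$ for small $h$. By (2), there is $\mu_1>0$ such that
$$\Delta_\theta(K)+\Delta_{\theta_h}(K)\ge2\mu_1h^2\qquad\text{for every }K.$$
So a trajectory whose pseudo-regret for $\theta$ is at most $\mu_1h^2n$ has pseudo-regret at least $\mu_1h^2n$ for $\theta_h$.

The conditional means of $x_{t+1}$ under $\theta_h$ and $\theta$ differ by $hD(K_t-K_\theta)x_t$, and $I_t$ is known before $x_{t+1}$ is drawn. Let $\mathbb Q$ be the law in which transition $t$ uses $\theta_h$ if $I_t\le\iota$, and uses $\theta$ otherwise. By the chain rule,
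$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb Q)\le h^2\iota/(2\sigma^2).$$
Also, $\mathbb Q$ agrees with $\mathbb P_{\theta_h}$ on subsets of $\{I_n\le\iota\}$. Pinsker's inequality gives (7).

For (8), take $h=\sigma/(2\sqrt\iota)$. For large $\iota$ we have $h\le h_0$ and $\theta_h\in\mathcal B$. Then (7) yields
$$\mathbb P_\theta(\bar R_n>\mu_1h^2n)+\mathbb P_{\theta_h}(\bar R_n\ge\mu_1h^2n)\ge\tfrac12.$$
So one of the two expected pseudo-regrets is at least $\mu_1h^2n/4$. ∎

### B.2 Proof of Lemma 12

The choice $D=B$ is admissible, since $B\neq0$ and the scalars $P,M$ are nonzero. Put $m_t=A+BK_t$ and $\gamma_t=1-m_t^2$. The expected pseudo-regret is finite, so $|m_t|<1$ almost surely. By (2),
$$\Delta_\theta(K_t)\ge c\,(m_t-M)^2/\gamma_t,\qquad\text{while}\qquad I_T=\sum_t(m_t-M)^2x_t^2.$$
All sums in this proof run over $t\le T$.

Let $\bar m=(1+|M|)/2$, and let $\chi_t$ be the indicator of $|m_t|>\bar m$. Both $m_t$ and $\chi_t$ are determined before $w_t$ is drawn. The bound on the gap gives
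$$\sum_t\mathbb E\chi_t\le\sum_t\mathbb E[\chi_t/\gamma_t]\le Cr.\tag{11}$$
Split the state as $x_t=f_t+s_t$, where $f_1=s_1=0$ and
$$f_{t+1}=m_tf_t+(1-\chi_t)w_t,\qquad s_{t+1}=m_ts_t+\chi_tw_t.$$
By induction, $|f_t|\le\omega_T/(1-\bar m)$.

All moments of $s_t$ are finite, because $|s_t|\le\sum_{i<t}|w_i|$. Telescoping its second moments gives $\sum_t\mathbb E[\gamma_ts_t^2]\le\sigma^2\sum_t\mathbb E\chi_t$. Since $\gamma_t\ge1-\bar m^2$ when $\chi_t=0$, we get $\sum_t\mathbb E[(1-\chi_t)s_t^2]\le Cr$.

It remains to bound $E=\sum_t\mathbb E[\chi_ts_t^2]$. We have
$$\mathbb Es_{t+1}^4=\mathbb E[m_t^4s_t^4]+\mathbb E[\chi_t(6\sigma^2m_t^2s_t^2+3\sigma^4)].$$
Telescoping and using $1-m_t^4\ge\gamma_t$ gives
$$\sum_t\mathbb E[\gamma_ts_t^4]\le6\sigma^2E+Cr.$$
By the AM–GM inequality,
$$\chi_ts_t^2\le\frac{\gamma_ts_t^4}{12\sigma^2}+\frac{3\sigma^2\chi_t}{\gamma_t}.$$
With (11), this gives $E\le E/2+Cr$. Hence $\sum_t\mathbb Es_t^2\le Cr$.

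Finally, $(m_t-M)^2\le\min\{4,C\Delta_\theta(K_t)\}$, so
$$I_T\le C\omega_T^2\bar R_T+8\sum_ts_t^2.$$
Each of the events $\{\omega_T^2\le C\log T\}$, $\{\bar R_T\le12r\}$ and $\{\sum_ts_t^2\le Cr\}$ has probability at least $11/12$ for a suitable $C$. A union bound finishes the proof. ∎

## C Technical Lemmas

### C.1 Proof of Lemma 6

**(i)** Choose $\gamma_0>0$ such that the operator norm of $M$ induced by $\|\cdot\|_P$ is at most $e^{-2\gamma_0}$. By (2) and the AM–GM inequality, there is $C_1>0$ such that every stabilizing $K$ satisfies
$$\|A+BK\|_P\le e^{-2\gamma_0}+C\sqrt{\Delta_\theta(K)}\le e^{C_1\Delta_\theta(K)-\gamma_0}.$$
A schedule $W$ of $p$ stabilizing gains therefore satisfies both
$$\log\rho(\Pi_\theta(W))\le C_1\Delta_\theta(W)-\gamma_0p\qquad\text{and}\qquad\log\rho(\Pi_\theta(W))\le\frac{\Delta_\theta(W)}{2\Gamma(\theta)}.$$
The first bound shows that $\Gamma(\theta)\ge1/(2C_1)>0$. The second is the definition of $\Gamma$, with $1/\infty=0$.

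Since $g<\Gamma(\theta)$, a convex combination with a small weight $\eta>0$ on the first bound gives
$$\log\rho(\Pi_\theta(W))\le\Delta_\theta(W)/(2g)-\eta\gamma_0p.$$
The set $\{e^{-\Delta_\theta(K)/(2g)}(A+BK):K\text{ stabilizing}\}$ is bounded, because $\|A+BK\|\le C(1+\sqrt{\Delta_\theta(K)})$. By the Berger–Wang theorem, its joint spectral radius is at most $e^{-\eta\gamma_0}$. The Rota–Strang theorem supplies the norm, for any $\gamma\in(0,\eta\gamma_0)$. For non-stabilizing $K$ the claim is trivial.

**(ii)** Each function $\Gamma(\cdot,W)$ is finite on an open set and continuous there. So the infimum $\Gamma$ is upper semicontinuous.

For lower semicontinuity, fix $g\in(0,\Gamma(\theta))$ and the norm from (i). We claim that all $\theta'=[A'\ B']$ near $\theta$ satisfy $|A'+B'K|\le e^{\Delta_{\theta'}(K)/(2g)}$ for every $K$, in the induced operator norm. This implies $\Gamma(\theta')\ge g$.

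Suppose instead that the inequality fails for $(\theta_n,K_n)$ with $\theta_n\to\theta$. By (2), $|A_n+B_nK_n|\le C(1+\sqrt{\Delta_{\theta_n}(K_n)})$. So the gaps $\Delta_{\theta_n}(K_n)$ are bounded, and hence so are the gains $K_n$. By continuity of $\Delta$, a limit point $K$ is stabilizing and satisfies $|A+BK|\ge e^{\Delta_\theta(K)/(2g)}$. This contradicts (i).

**(iii)** Heymann's lemma (1968) states that for a controllable pair $(A,B)$ and any $v$ with $Bv\ne0$, there is a gain $F$ such that $(A+BF,Bv)$ is controllable. In the companion coordinates of this single-input pair, the gains $F+vf^\top$ realize every companion matrix.

Choose the two gains with characteristic polynomials $z^{d-2}(z\mp\frac12)^2$. Both are stabilizing. Their closed loops are block upper triangular. Their upper diagonal blocks are the same nilpotent shift of size $d-2$, and their lower diagonal blocks are
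$$G_\pm=\begin{bmatrix}0&1\\-\frac14&\pm1\end{bmatrix}.$$
The product $G_+G_-$ has trace $-\frac32$ and determinant $\frac1{16}$, so its eigenvalues are $-(3\pm2\sqrt2)/4$. All other eigenvalues of the full product are zero, and $(3+2\sqrt2)/4>1$. ∎

### C.2 The example in Section 1.2

Let $A=0$ and $B=Q=R=I$. Then $P=I$, $K_\theta=0$ and $H=2I$, and the closed loop of $K$ is $K$ itself. By (2) and the inequality $y\ge e\log y$,
$$\Delta_\theta(K)\ge2\sigma^2\|K\|^2\ge2e\sigma^2\log\|K\|^2.$$
Summing over a schedule gives $\Gamma(\theta)\ge2e\sigma^2$.

Conversely, the nilpotent gains $\sqrt e\,e_1e_2^\top$ and $\sqrt e\,e_2e_1^\top$ each have gap $2e\sigma^2$, and their product has spectral radius $e$. Hence $\Gamma(\theta)=2e\sigma^2$.
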